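\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\ts}{{\theta^\star}}
\newcommand{\tth}{\tilde\theta}
\newcommand{\Lk}{\tilde{\mathcal L}}
\newcommand{\Hb}{\bar H}
\newcommand{\dd}{\mathrm d}

\title{When Importance Weighted Variational Inference\\ Dominates Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance Weighted Variational Inference (IWVI) replaces the log-likelihood of $n$ observations by a lower bound built on $k$ importance samples. It is usually judged by how well it imitates the maximum likelihood estimator (MLE). We show that it can do better. We consider analytic latent variable models with compact parameter sets, whose density ratios have enough moments, and which are well specified or satisfy a Bernstein condition. Neither identifiability nor a nonsingular Fisher information is assumed. For each such model and data distribution there is a rational $\gamma\in[1/2,1)$ with the following property. When $k\gg n^\gamma$, the excess risk of IWVI is at most that of the MLE on the same data, up to $o_P(1/n)$, and to this order it cannot be reduced by multiplying $k$ by a factor larger than one. The exponent is sharp whenever it exceeds $1/2$. If the variational family contains the exact posterior at one optimal parameter, IWVI dominates the MLE for every $k$, including $k=1$. We give examples where the gain is strict. Finally, we exhibit singular models in which IWVI matches the MLE as soon as $k\gg\sqrt n$, while maximum simulated likelihood needs $n^{1-1/m}$ draws, with $m$ arbitrarily large.
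\end{abstract}

\section{Introduction}

A latent variable model describes an observation $x$ through a joint density $p_\theta(x,z)$ in which $z$ is never seen. The data only inform us about the marginal $p_\theta(x)=\int p_\theta(x,z)\dd z$, and this causes two difficulties. The first is computational, since the integral is rarely tractable. The second is statistical. Quite different joint densities can have the same marginal, or nearly the same, so the model is often \emph{singular}: it is not identifiable, or its Fisher information is degenerate.

Variational methods were designed for the first difficulty. This paper shows that the error they make can help with the second.

\subsection{Importance Weighted Variational Inference}

Given a family of proposals $q_\phi(z|x)$, the method of \citet{burda} maximizes
\begin{equation}\label{eq:obj}
\Lk_n^k(\xi)=\sum_{i=1}^n\E\Big[\log\Big(\frac1k\sum_{l=1}^k\frac{p_\theta(x_i,z_i^l)}{q_\phi(z_i^l|x_i)}\Big)\,\Big|\,x_i\Big],
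\qquad z_i^l\overset{\rm iid}{\sim}q_\phi(\cdot|x_i),
\end{equation}
over $\xi=(\theta,\phi)$. The case $k=1$ is the objective of the variational autoencoder \citep{kingma}. The bound increases with $k$. Under moment conditions, its gap to the log-likelihood is, to first order, the relative variance of the weights divided by $2k$ \citep{maddison,nowozin,domke}.

Our starting point is the asymptotic theory of \citet{cddm}. For an identifiable model, they prove that the maximizer is consistent as $n\wedge k\to\infty$, and that its variational component converges to the minimizer of the relative variance. When the information is nonsingular, they obtain efficiency for $k\gg n^{\delta/2}$, where $\delta\in(1,2)$ depends on moments of the weights. They also relate IWVI to Maximum Simulated Likelihood Estimation (MSLE), which freezes the draws in \eqref{eq:obj} instead of averaging over them. In regular models, MSLE with independent draws is efficient for $k\gg\sqrt n$ \citep{lee}. Their experiments suggest that averaging is beneficial, but first-order theory for regular models cannot confirm this, since both estimators end up equivalent to the MLE.

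Neural decoders, mixtures and factor models are typically singular, and there is evidence that the MLE is then the wrong target. \citet{shu} interpret the variational gap as a regularizer whose strength decreases with $k$, and find empirically that restricting the encoder improves the test likelihood. \citet{reizinger} show that the gap favors particular latent representations. \citet{rainforth} find another drawback of large $k$, namely noisy gradients. That one plays no role here, because we study exact maximizers.

\subsection{Maximum likelihood in singular models}

In a singular model, the likelihood ratio is governed by the maximum of a Gaussian process over all the directions from which the true density can be approached \citep{dcg,liushao}. Some parameters may only be estimable at rates such as $n^{-1/4}$ or $n^{-1/6}$ \citep{rotnitzky}. For analytic models, \citet{watanabe} uses resolution of singularities to put the log-likelihood in a standard form, and we borrow this method. His Section 6.4 is the closest earlier work. It gives the generalization error of the MLE and of estimators with a deterministic, slowly growing penalty.

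It is also known that a suitably designed penalty can select among the true parameters and restore regular asymptotics \citep{knight,yoshida}. Related selection effects occur in variational Bayes, where the posterior of the parameter itself is approximated \citep{nakajima,mixtures}. In IWVI the penalty is not designed. It depends on the data and on the variational parameter, and its shape changes with $k$.

\subsection{Outline and contributions}

We work with analytic models on compact parameter sets, under a moment condition, and assume either correct specification or a Bernstein condition. Accuracy is measured by the excess Kullback--Leibler risk.
\begin{itemize}
\item Section 2 introduces a rational exponent $\gamma\in[1/2,1)$ and shows that the risk of IWVI is $O_P(n^{-1}+k^{-1/\gamma})$. When $\gamma>1/2$ and $1\ll k\ll n^\gamma$, the second term is attained.
\item Section 3 contains the main result, Theorem~\ref{thm:main}. For $k\gg n^\gamma$, and up to $o_P(1/n)$, multiplying $k$ by a factor larger than one cannot decrease the risk. The MLE, which is the case $k=\infty$, is therefore the worst estimator in this range. If the variational family contains the posterior at one optimal parameter, the MLE is dominated for all $k\ge1$.
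\item Section 3 also gives the limit law of the risk for $k=n^a$, for all but finitely many $a>\gamma$, and separates IWVI from MSLE in a class of identifiable singular models.
\item Section 4 works out two examples in which the improvement over the MLE is strict.
\end{itemize}
All results concern global maximizers under a fixed data distribution. They are not uniform over that distribution, so they do not conflict with minimax lower bounds. Proofs are in the appendices.

\subsection{Notations and background}

The observations $x_1,\dots,x_n$ are i.i.d.\ with law $\PP_\star$ and expectation $\E_\star$. Densities are taken with respect to fixed $\sigma$-finite measures, so discrete variables are allowed. We write $\tilde\xi_n^k=(\tth_n^k,\tilde\phi_n^k)$ for any measurable maximizer of \eqref{eq:obj} over $\Xi=\Theta\times\Phi$. For $k=\infty$ the objective is the log-likelihood, and $\hat\theta_n=\tth_n^\infty$ is the MLE.

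Fix a maximizer $\ts$ of the expected log-likelihood, which need not be unique. Define
\[
h_\theta(x)=\frac{p_\theta(x)}{p_\ts(x)},\qquad K(\theta)=-\E_\star\log h_\theta(x),\qquad
r_\xi^x(z)=\frac{p_\theta(z|x)}{q_\phi(z|x)},\qquad V(\xi)=\E_\star\mathrm{Var}_{q_\phi}\big(r_\xi^x(z)\big).
\]
Thus $K\ge0$ is the excess risk and $V$ is the mean relative variance of the weights. Set
\[
V_\star=\min\{V(\xi):K(\theta)=0\},\qquad \Xi_\star=\{\xi:K(\theta)=0,\ V(\xi)=V_\star\}.
\]
The letter $C$ denotes constants that do not depend on $n$ or $k$. We write $y_+=\max(y,0)$, $\log^-y=(-\log y)_+$, and $\rightsquigarrow$ for convergence in law.

\section{Consistency}

\subsection{Assumptions}

Let $f_\theta(x,z)=p_\theta(x,z)/p_\ts(x,z)$ and $g_\phi(x,z)=q_\phi(z|x)/p_\ts(z|x)$.
\begin{enumerate}[label=\textsf{(A\arabic*)},series=hyp]
\item\label{A1} $\Theta$ and $\Phi$ are compact subanalytic sets, for instance compact sets defined by polynomial inequalities. The densities $p_\theta(x,z)$ and $q_\phi(z|x)$ are positive.
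\item\label{A2} There are a complex neighborhood of $\Xi$ and a function $H(x,z)\ge1$ with the following properties. For every $(x,z)$, the functions $f_\theta$, $g_\phi$ and $1/g_\phi$ of the parameter extend holomorphically to this neighborhood, measurably in $(x,z)$ and with modulus at most $H$. Moreover $1/f_\theta\le H$ on $\Theta$, and $H^{16}$ is integrable under $\PP_\star(\dd x)\,p_\ts(z|x)\dd z$.
\item\label{A3} Either the model is well specified, meaning that $p_\ts$ is the density of $\PP_\star$, or $K$ is analytic near $\Theta$ and the Bernstein condition $\E_\star(h_\theta-1)^2\le CK(\theta)$ holds on $\Theta$.
\end{enumerate}

These assumptions allow the optimal parameters to form a set with several components and singular points, possibly on the boundary of $\Theta$. No reparameterization of the proposal is needed.

Assumption~\ref{A2} holds with a constant $H$ when $x$ and $z$ range over finite or compact sets and the positive densities are analytic in all their arguments. This covers sigmoid belief networks, and autoencoders of any depth with binary data, $\tanh$ units and truncated Gaussian latent variables. Section 4 gives examples with unbounded variables. Analyticity is a real restriction. It excludes ReLU networks in general, and it can fail when an untruncated Gaussian variable is fed to a $\tanh$ network.

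\subsection{Rate of convergence and selected parameters}

IWVI gives up some likelihood in exchange for weights of smaller variance. The terms of this exchange are measured by
\begin{equation}\label{eq:gamma}
\gamma=\inf\big\{a\in[1/2,1]:\ V\ge V_\star-CK^{1-a}\text{ on $\Xi$ for some }C\big\}.
\end{equation}

\begin{theorem}\label{thm:rate}
Assume \ref{A1}--\ref{A3}. Then $\gamma$ is rational, $\gamma<1$, and the infimum in \eqref{eq:gamma} is attained. Let $k=k_n$.
\begin{enumerate}[(i)]
\item For every sequence $k_n$, we have $K(\tth_n^k)=O_P(n^{-1}+k^{-1/\gamma})$.
\item If $\gamma>1/2$, $k\to\infty$ and $k/n^\gamma\to0$, then in probability
\[
k^{1/\gamma}K(\tth_n^k)\to\tfrac12\big((1-\gamma)A\big)^{1/\gamma},\qquad
A=\limsup_{0<K(\theta)\to0}\frac{V_\star-V(\xi)}{(2K(\theta))^{1-\gamma}}\in(0,\infty).
\]
In particular $nK(\tth_n^k)\to\infty$ in probability.
\item If $k\to\infty$ and $k/n\to0$, the distance from $\tilde\xi_n^k$ to $\Xi_\star$ tends to zero in probability.
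\end{enumerate}
\end{theorem}

We have $\gamma=1/2$ when $V_\star=0$, and also in regular models, where $|\theta-\ts|^2\le CK(\theta)$. Section~\ref{sec:het} shows that $\gamma$ can be arbitrarily close to $1$. Part (iii) extends the variance minimization principle of \citet{cddm} from the proposal to the part of the model that the data do not identify.

\section{Comparison with maximum likelihood}

\subsection{Dominance and monotonicity}

Above the threshold $n^\gamma$, both IWVI and the MLE have risk $O_P(1/n)$. Our main theorem compares them at this scale.

\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A3}. Let $\delta>0$ and $k_n/n^\gamma\to\infty$.
\begin{enumerate}[(i)]
\item In probability,
\[
\sup_{k\ge k_n}\ \sup_{(1+\delta)k\le k'\le\infty} n\big(K(\tth_n^k)-K(\tth_n^{k'})\big)_+\to0 .
\]
\item If $V_\star=0$, the same holds with the supremum taken over all $k\ge1$ and all $k'$ with $\max\{k_n,(1+\delta)k\}\le k'\le\infty$. In particular,
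\[
\sup_{k\ge1}K(\tth_n^k)\le K(\hat\theta_n)+o_P(1/n).
\]
\end{enumerate}
\end{theorem}

The estimators are compared on the same data set. The comparison is also uniform in $k$, so $k$ may be chosen from the data within the stated range. Since $\gamma<1$, the single choice $k=\lceil n/\log n\rceil$ gives $K(\tth_n^k)\le K(\hat\theta_n)+o_P(1/n)$ in every model satisfying the assumptions, however poor the variational family is. When $\gamma>1/2$, Theorem~\ref{thm:rate}(ii) shows that the exponent in (i) cannot be lowered.

The condition $V_\star=0$ says that the variational family contains the posterior at a single optimal parameter. It need not contain the posterior at any other parameter. Under this condition, (ii) covers fixed $k$ and the ordinary variational autoencoder.

The mechanism is as follows. Put $s=\sqrt{2nK}$. Along a direction $t$ of approach to the optimal density, the objective behaves like $sG(t)-s^2/2-p$, where $G$ is a Gaussian process and $p\ge0$ is the contribution of the gap. For $k\gg n^\gamma$, this contribution is zero, infinite, or a multiple of $s^\beta$ with $\beta<1$. At the maximizer, the rescaled risk $s^2/2$ is then a convex combination of the likelihood gain and the objective gain. Both gains increase when the penalty is weakened. So the extra likelihood obtained from a tighter bound comes from fitting noise.

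\subsection{Asymptotic distribution}

We now describe when the gain is strict. For $a>1/2$, let $S(a)$ be the set of limits in $L^2(\PP_\star)$ of $\log h_{\theta_j}/\sqrt{2K(\theta_j)}$, along the sequences $\xi_j\in\Xi$ such that
\begin{equation}\label{eq:S}
0<K(\theta_j)\to0\qquad\text{and}\qquad V(\xi_j)-V_\star\le K(\theta_j)^{1-a}.
\end{equation}
These sets increase with $a$. For $a>1$ the second constraint is eventually void, and $S(a)$ is the full set of limiting scores. Let $\GG$ be the centered Gaussian process on this set with covariance $\E_\star[uu']$. We use continuous versions of the scores and of $\GG$, which Appendix~\ref{app:form} provides. A maximum over the empty set is zero.

\begin{theorem}\label{thm:law}
Assume \ref{A1}--\ref{A3}. There are rationals $\gamma=a_0<\dots<a_J\le1$, with $J\ge0$, and compact sets $S_0\subsetneq\dots\subsetneq S_J$ such that $S(a)=S_j$ for $a\in(a_j,a_{j+1})$, where $a_{J+1}=\infty$. If $\log k_n/\log n\to a\in(a_j,a_{j+1})$, then
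\[
2nK(\tth_n^{k_n})=\max_{u\in S_j}\Big(\frac1{\sqrt n}\sum_{i=1}^nu(x_i)\Big)_+^2+o_P(1)\ \rightsquigarrow\ W_j:=\max_{u\in S_j}\GG(u)_+^2 .
\]
The MLE satisfies the same expansion with $j=J$. If the model is well specified and $j<J$, then $W_j<W_{j+1}$ with positive probability.
\end{theorem}

IWVI thus behaves like the MLE of a smaller model, from which the directions that are costly for importance sampling have been removed. In a regular model $J=0$, since every sequence $\theta_j\to\ts$ can be paired with a fixed optimal proposal. This explains why regular asymptotics do not detect the effect.

\subsection{Maximum Simulated Likelihood Estimator}

Let $\check\theta_n^k$ maximize \eqref{eq:obj} without the conditional expectation, the draws $z_i^l$ being independent across $i$ and $l$. To isolate the effect of freezing the draws, we consider models where the gap has no first-order effect.
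\begin{enumerate}[label=\textsf{(A\arabic*)},resume=hyp]
\item\label{A4} There is a single proposal $q$, and $\Theta\subset\mathbb R^d$ is a closed ball centered at $\ts$. Moreover:
\begin{enumerate}[(i)]
\item for some $m\ge1$, the ratio $\varepsilon^{-2m}\min_{|\theta-\ts|=\varepsilon}K(\theta)$ is bounded away from $0$ and $\infty$, for $\varepsilon$ up to the radius of $\Theta$;
\item $|V-V_\star|\le C\sqrt K$;
\item the covariance matrix of $\nabla_\theta r_\ts^x(z)$ under $\PP_\star(\dd x)q(z|x)\dd z$ is nonsingular;
\item the function $H$ in \ref{A2} has a moment of order $12(d+3)^2$.
\end{enumerate}
\end{enumerate}
Regular models have $m=1$. Larger values of $m$ correspond to a degenerate Fisher information.

\begin{theorem}\label{thm:msle}
Assume \ref{A1}--\ref{A4}, and let $k=k_n$ satisfy $k/\sqrt n\to\infty$.
\begin{enumerate}[(i)]
\item $K(\tth_n^k)=K(\hat\theta_n)+o_P(1/n)$.
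\item If $k/n^{1-1/m}\to\infty$, then also $K(\check\theta_n^k)=K(\hat\theta_n)+o_P(1/n)$.
\item If $k/n^{1-1/m}\to0$, then $\omega_n=(n^{m-1}/k^m)^{1/(2m-1)}$ tends to infinity, $nK(\check\theta_n^k)=O_P(\omega_n)$, and for some $c>0$,
\[
\liminf_{n\to\infty}\PP\big(nK(\check\theta_n^k)\ge c\,\omega_n\big)\ge1/3 .
\]
\end{enumerate}
\end{theorem}

For $m>2$, averaging over the draws therefore lowers the required $k$ by a power of $n$. For these models, this confirms the advantage of IWVI over MSLE that the experiments of \citet{cddm} suggested.

\section{Examples}

Both examples are well specified. The derivations are in Appendix~\ref{app:ex}.

\subsection{Noisy independent components with a mean-field encoder}

Let $d\ge2$ and $x|z\sim\mathcal N(Wz,I_d)$, where the coordinates $z_j$ are independent with densities $(2\pi)^{-1/2}e^{-z_j^2/2}(1+\alpha_j\sin z_j)$. The encoder is $\mathcal N(Bx,\Gamma)$ with $\Gamma$ diagonal. The parameters $\theta=(W,\alpha)$ and $\phi=(B,\Gamma)$ are constrained by $\|W\|,|\alpha|,\|B\|,\|\Gamma-I_d\|\le\epsilon_0$. The data are generated with $\alpha=0$ and a diagonal matrix $W_\star$ with distinct entries in $(0,\epsilon_0)$. The likelihood then identifies $W$ only up to an orthogonal transformation.

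\begin{proposition}\label{prop:ica}
Let $\epsilon_0$ be small enough. Then \ref{A1}--\ref{A3} hold and $V_\star=0$. For $k=\lfloor n^a\rfloor$ with $1/2<a<1$, IWVI estimates $W_\star$ consistently up to the order and signs of its columns, and
\[
2nK(\tth_n^k)\rightsquigarrow\chi^2_{d(d+3)/2}.
\]
The corresponding limit for the MLE is strictly larger in the stochastic order.
\end{proposition}

The MLE searches over all rotations for one in which the noise looks non-Gaussian. The mean-field encoder prevents this search, and a chi-square limit is restored. By Theorem~\ref{thm:main}(ii), the choice $k=1$ does at least as well.

\subsection{Unobserved heterogeneity}\label{sec:het}

Let $x=b\zeta+\tau y+e$, where $\zeta,y,e$ are independent and $\zeta,e$ are standard Gaussian. The variable $y$ is bounded, with mean $0$ and variance $1$. Let $m\ge3$ be the order of its first nonzero cumulant beyond the variance. A random sign has $m=4$, and the Gauss--Hermite quadrature laws give every larger even $m$. The parameter is $\theta=(v,\tau)$, with $b=\sqrt{v-\tau^2}$. It ranges over a ball centered at the true value $(v_\star,0)$, where $v_\star>0$.

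We simulate some of the latent variables from their prior and integrate the others exactly. This choice does not affect the model for $x$ or the MLE.

\begin{proposition}\label{prop:het}
Let $v_\star$, and then the radius of $\Theta$, be small enough. Let $k=\lfloor n^a\rfloor$ with $1/2<a<1-1/m$, and let $N_1,N_2$ be independent standard Gaussians. Then $2nK(\hat\theta_n)$ converges in law to $N_1^2+N_2^2$ for odd $m$, and to $N_1^2+(N_2)_+^2$ for even $m$. Moreover:
\begin{enumerate}[(a)]
\item If $z=y$, then $2nK(\tth_n^k)\rightsquigarrow N_1^2$, as if $\tau=0$ were known.
\item If $z=\zeta$, then $\gamma=1-1/m$ and $nK(\tth_n^k)\to\infty$ in probability.
\item If $z=(\zeta,y)$, then \ref{A4} holds. IWVI has the same limit as the MLE, while $nK(\check\theta_n^k)$ is not bounded in probability.
\end{enumerate}
\end{proposition}

In (a) and (b), IWVI moves variance away from the simulated component. This removes a spurious effect in (a) and creates one in (b).

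\appendix

\section{A normal form for the objective}\label{app:form}

Write $\E_x$ for expectation under $p_\ts(\cdot|x)$, and $\E_q$ for expectation under i.i.d.\ draws from $q_\phi(\cdot|x)$. Put $\Hb(x)=(\E_xH^{16})^{1/16}$, so that $\E_\star\Hb^{16}<\infty$. We have $h_\theta=\E_xf_\theta$ and $r=f_\theta/(g_\phi h_\theta)$. Let $\bar r$ be the mean of $r$ over $k$ draws, and define
\[
\Delta_k(\xi,x)=-\E_q\log\bar r,\qquad N_\xi(x)=\E_x[f_\theta^2/g_\phi],\qquad U(\xi)=\E_\star N_\xi-1 .
\]
The functions $h_\theta$ and $N_\xi$ are holomorphic in the parameter, with $|h_\theta|\le\Hb$ and $|N_\xi|\le\Hb^3$. So $U$ is holomorphic, and in particular Lipschitz on $\Xi$. It will serve as a substitute for $V$, which need not be analytic. On $\Xi$, Jensen's inequality and \ref{A2} give
\begin{equation}\label{eq:mom}
1/h_\theta\le\Hb,\qquad \E_qr^4\le\Hb^{11},\qquad \E_q[1/r]\le\Hb^4,\qquad \mathrm{Var}_q(r)=N_\xi/h_\theta^2-1 .
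\end{equation}
By dominated convergence, $K$, $V$ and $\Lk_n^k$ are continuous.

\begin{proposition}\label{prop:form}
Assume \ref{A1}--\ref{A3}. There are a finite disjoint union $T$ of unit cubes and a continuous surjection $t\mapsto\xi(t)=(\theta(t),\phi(t))$ from $T$ onto $\Xi$ such that, with
\[
\sigma(t)=\sqrt{2K(\theta(t))},\quad D(t)=U(\xi(t))-V_\star,\quad s=\sqrt n\,\sigma(t),\quad\lambda=\frac n{2k},\quad\eta=\frac{\sqrt n}k,
\]
the following statements hold almost surely.
\begin{enumerate}[(i)]
\item On each cube, $\sigma=t^\kappa b(t)$ and $D=t^\mu c(t)$, for multi-indices $\kappa,\mu$ and continuous functions $b\ge0$ and $c$. Each of $b$ and $c$ is either nowhere zero or identically zero. Also $|V(\xi(t))-V_\star-D(t)|\le C\sigma(t)$.
\item $\log h_{\theta(t)}=\sigma(t)u_t$, where $u_t$ is continuous in $t$, pointwise and in $L^2(\PP_\star)$, and $\E_\star u_t=-\sigma(t)/2$. The process $G_n(t)=n^{-1/2}\sum_i(u_t(x_i)-\E_\star u_t)$ converges in law in $\mathcal C(T)$ to a Gaussian process. In the well-specified case, as $0<K\to0$,
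\begin{equation}\label{eq:equiv}
\|h_\theta-1\|_2^2\sim2K(\theta),\qquad \|\log h_\theta-(h_\theta-1)\|_2=o\big(\sqrt{K(\theta)}\big).
\end{equation}
\item There is $R_n=O_P(1)$ such that for all $t$ and all $1\le k\le\infty$, the function $M_{n,k}(t)=\Lk_n^k(\xi(t))-\sum_i\log p_\ts(x_i)+\lambda V_\star$ satisfies
\begin{equation}\label{eq:form}
\big|M_{n,k}(t)-\big(sG_n(t)-s^2/2-\lambda D(t)\big)\big|\le R_n\,\eta\,(1+s+\eta).
\end{equation}
\item On each cube, the total gap $\Pi_{n,k}(t)=\sum_i\Delta_k(\xi(t),x_i)$ either vanishes for all $t$ and $k$, or equals $(n/k)\,t^{2\nu}e_{n,k}(t)$ for a multi-index $\nu$. In the second case $\sup_{k,t}|e_{n,k}(t)-e_k(t)|\to0$, where $e_k(t)$ is positive and jointly continuous in $t$ and $k\in\{1,2,\dots,\infty\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Charts.} We use two forms of the theorem of \citet{hironaka}, as stated by \citet[Theorem 0.1 and Corollary 4.9]{bm}. First, a compact subanalytic set is the image of a compact real analytic manifold under an analytic map. Second, suppose an analytic function on such a manifold does not vanish identically on any component. Then, after composition with a proper surjective analytic map from another manifold, it is locally a monomial times a nowhere vanishing analytic function.

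Let $Q=\E_\star(h_\theta-1)^2$ in the well-specified case, and $Q=K$ otherwise. Let $Y=\E_\star\E_x(f_\theta/g_\phi-h_\theta)^2$. On each component, apply the second statement to the product of those among $Q$, $Y$ and $U-V_\star$ that do not vanish identically. By unique factorization, each factor is then locally a monomial times a nowhere vanishing function. The monomials of $Q$ and $Y$ are squares $t^{2\kappa}$ and $t^{2\nu}$, because these functions are nonnegative.

Rescale each chart so that this description holds for all real $|t_j|\le1$, and so that $\xi(t)$ extends holomorphically to the polydisc of radius $3$, with values in the neighborhood of \ref{A2}. Extract a finite cover, split each chart into orthants, and reflect coordinates. This defines $T$.

\emph{Parts (i) and (ii).} On a cube where $Q\equiv0$, Lemma~\ref{lem:div} gives $h\equiv1$, and we take $b=0$ and $u_t=0$. On any other cube, Lemma~\ref{lem:div} and \ref{A3} give $h-1=t^\kappa a_t$ with $|a_t|+|\nabla a_t|\le C\Hb$. Write $\log y=(y-1)\chi(y)$ and $y-1-\log y=(y-1)^2\psi(y)$, where
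\[
\chi(y)=\int_0^1\frac{\dd v}{1+v(y-1)},\qquad\psi(y)=\int_0^1\frac{v\,\dd v}{1+v(y-1)},\qquad 0<\psi\le\chi\le1+\log^-y .
\]
In the well-specified case $\E_\star h=1$, so $K=t^{2\kappa}\E_\star[a_t^2\psi(h)]$. The last expectation is continuous. It is positive because $\E_\star a_t^2$ is the nonvanishing factor of $Q$. So in both cases of \ref{A3} we have $\sigma=t^\kappa b$ with $b$ positive and continuous. Set $u_t=a_t\chi(h)/b(t)$. The identity $\E_\star u_t=-\sigma/2$ holds where $\sigma>0$, and extends by continuity.

By \eqref{eq:mom}, $a_t\chi(h)$ is Lipschitz in $t$ with the square integrable constant $C\Hb^4$. Such a class is Donsker \citep[Example 19.7]{vdv}, which gives the convergence of $G_n$. In the well-specified case, $(h-1)/\sigma=a_t/b(t)$ is continuous in $L^2$. Where $\sigma=0$, it coincides with $u_t$ and has norm one, since $\chi(1)=1$ and $\psi(1)=1/2$. Compactness gives \eqref{eq:equiv}. Finally,
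\begin{equation}\label{eq:UV}
|\mathrm{Var}_q(r)-(N_\xi-1)|\le2\Hb^5|h-1|\le C\Hb^6\sigma ,
\end{equation}
and taking expectations completes (i).

\emph{Part (iii).} By (ii), $\sum_i\log h(x_i)=sG_n-s^2/2$ exactly. By Lemma~\ref{lem:gap}, \eqref{eq:mom} and \eqref{eq:UV},
\[
|\Delta_k-(N_\xi-1)/(2k)|\le C\Hb^6\sigma/k+C\Hb^{15}/k^2 .
\]
The function $N_{\xi(t)}$ is Lipschitz with constant $C\Hb^3$, so $\sup_t|\sum_i(N_{\xi(t)}(x_i)-\E_\star N_{\xi(t)})|=O_P(\sqrt n)$. Summing over $i$ gives \eqref{eq:form}.

\emph{Part (iv).} If $Y\equiv0$ on the cube, then $r\equiv1$ and the gap vanishes. Otherwise, apply Lemma~\ref{lem:div} to $f/g-h$ and divide by $h$. This gives $r-1=t^\nu\varrho_t$, where $\varrho_t$ is continuous in $t$ and $|\varrho_t|\le C\Hb(H^2+\Hb)$. There is no $t$ for which $\varrho_t$ vanishes almost everywhere. We have $\E_q\varrho_t^4\le C\Hb^{13}$, and $\E_q\varrho_t=0$ by continuity. Since $\Delta_k=\E_q[(\bar r-1)^2\psi(\bar r)]$,
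\[
k\Delta_k=t^{2\nu}e_k(t,x),\qquad e_k(t,x)=\E_q[k\bar\varrho_t^{\,2}\psi(\bar r)].
\]
Put $e_\infty(t,x)=\E_q\varrho_t^2/2$. Each $e_k(\cdot,x)$ is continuous, by dominated convergence under $p_\ts(\cdot|x)^{\otimes k}$.

Under $\E_q$ we have $\|k\bar\varrho_t^{\,2}\|_2\le\sqrt3\|\varrho_t\|_4^2$. By convexity of $\log^-$ and \eqref{eq:mom}, we also have $\|\psi(\bar r)\|_4\le1+\|\log^-r\|_4\le C\Hb$. Hence $e_k(t,x)\le C\Hb^8$. For fixed $x$, $\bar r\to1$ in probability uniformly in $t$, so
\[
|e_k(t,x)-e_\infty(t,x)|\le\sqrt3\,\|\varrho_t\|_4^2\,\|\psi(\bar r)-1/2\|_2\to0\quad\text{uniformly in }t .
\]
Thus $e_k(t,x)$ is continuous on a compact space of pairs $(t,k)$ and has an integrable envelope. Its mean $e_k(t)$ is continuous and positive. The uniform law of large numbers \citep[Example 19.8]{vdv} concludes.
\end{proof}

Let $T_0$ be the set of zeros of $\sigma$ in the cubes where $b>0$. For $t\in T_0$, the \emph{path from $t$} is obtained by replacing every coordinate such that $t_j=0$ and $\kappa_j>0$ by a common value $v\downarrow0$. Along this path $\sigma$ is positive, continuous and tends to $0$, so it takes all sufficiently small positive values.

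\section{Proof of Theorem~\ref{thm:rate}}

Call a cube negative if $c<0$ on it. Wherever $\sigma=0$ we have $D=V-V_\star\ge0$. On a negative cube this forces $b>0$. It also forces $\mu_j>0$ whenever $\kappa_j>0$, as one sees at the point with $t_j=0$ and all other coordinates equal to $1$.

Let $\rho$ be the minimum of $1$ and of the ratios $\mu_j/\kappa_j$, over the negative cubes and the indices with $\kappa_j>0$. It is rational and positive. On a negative cube,
\[
F(t):=-D/\sigma^\rho=t^{\mu-\rho\kappa}|c|\,b^{-\rho}
\]
extends continuously. Therefore
\begin{equation}\label{eq:lower}
D\ge-C\sigma^\rho\quad\text{on }T .
\end{equation}
If $\rho<1$, take a cube and an index $j$ attaining the minimum. Then $F>0$ at the point with $t_j=0$ and all other coordinates equal to $1$, so the exponent in \eqref{eq:lower} cannot be increased. Since $V-V_\star=D+O(\sigma)$, we conclude in both cases that $\gamma=1-\rho/2$ and that the infimum is attained. When $\rho<1$, the constant $A$ is the maximum of $F$ over the points of $T_0$ in negative cubes.

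(i) Choose $t_\star$ with $\xi(t_\star)\in\Xi_\star$, so that $\sigma(t_\star)=D(t_\star)=0$. Comparing a maximizer $t$ with $t_\star$ in \eqref{eq:form} gives
\begin{equation}\label{eq:basic}
s^2/2+\lambda D(t)\le s\|G_n\|_\infty+2R_n\eta(1+s+\eta).
\end{equation}
By \eqref{eq:lower}, $\lambda D\ge-C(n^\gamma/k)s^\rho$. Since $2-\rho=2\gamma$, it follows that $s^2=O_P(1+\eta^2+(n^\gamma/k)^{1/\gamma})$. Divide by $2n$ and use $k^{-2}\le k^{-1/\gamma}$.

(ii) Let $\varepsilon=k^{-1/(2-\rho)}$ and $y=\sigma/\varepsilon$. Then $n\varepsilon^2\to\infty$ and $k\varepsilon\to\infty$. By (i), $y=O_P(1)$ at the maximizer. By \eqref{eq:form}, uniformly for bounded $y$,
\[
M_{n,k}/(n\varepsilon^2)=-y^2/2-D/(2\varepsilon^\rho)+o_P(1)\le(Ay^\rho-y^2)/2+o_P(1).
\]
For each fixed $y>0$, equality holds at a point of the path from a maximizer of $F$. The function $Ay^\rho-y^2$ has the unique maximizer $(\rho A/2)^{1/(2-\rho)}$, so the value of $y$ at the estimator converges to it. Since $K=\varepsilon^2y^2/2$, this is the claim.

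(iii) By \eqref{eq:basic}, $\lambda D\le O_P(1+\eta^2)$ at the maximizer, that is, $D_+=O_P(k/n+1/k)$. By (i), $\sigma\to0$ in probability. So $K$ and $(V-V_\star)_+$ tend to zero, and compactness concludes. \qed

\section{Proof of Theorem~\ref{thm:main}}

\subsection*{Reduction to deterministic sequences}

Fix $\epsilon>0$. By Proposition~\ref{prop:form}, with probability at least $1-\epsilon$ for large $n$, three properties hold: $G_n$ lies in a fixed compact subset of $\mathcal C(T)$, $R_n$ is bounded by a fixed constant, and $\sup_{k,t}|e_{n,k}-e_k|$ is bounded by a fixed sequence tending to zero. It is enough to prove the convergence along every sequence of data sets with these properties, and every admissible sequence of pairs $(k,k')$. We may pass to subsequences freely, and we assume that $G_n\to G$ uniformly.

\subsection*{The limit problem}

For $t\in T_0$ in a cube where $c>0$, let
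\[
\beta(t)=\min\{\beta\ge0:\ \mu_j\le\beta\kappa_j\text{ for all $j$ such that }t_j=0\},
\]
with $\min\emptyset=\infty$. In the other cubes, let $\beta(t)=\infty$. The function $\beta$ is upper semicontinuous on $T_0$, and its finite values form a finite set $\mathcal B$ of rationals. We need three facts.
\begin{enumerate}[(F1)]
\item If $\beta=\beta(t)<\infty$, then $D/\sigma^\beta$ has a limit $w(t)\in(0,\infty]$ as its argument tends to $t$ within $\{\sigma>0\}$. Indeed, in this ratio the coordinates that vanish at $t$ have exponents $\mu_j-\beta\kappa_j\le0$.
\item Such a point $t$ is a limit of points $t'\in T_0$ with $\beta(t')=\beta(t)$ and $w(t')<\infty$. To see this, choose $j$ with $t_j=0$, $\kappa_j>0$ and $\mu_j=\beta\kappa_j$, and make all the other zero coordinates slightly positive.
\item If $\beta(t)=\infty$, then $D\le0$ on the path from $t$. Indeed, either $c\le0$, or some coordinate with $\kappa_j=0<\mu_j$ stays equal to zero on the path.
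\end{enumerate}

Suppose that $k/n^\gamma\to\infty$, the value $k=\infty$ being allowed. Along a subsequence, $\Lambda(\beta)=\lim\lambda n^{-\beta/2}\in[0,\infty]$ exists for each $\beta\in\mathcal B$. Put $\Lambda(\infty)=0$. At most one $\beta$ satisfies $0<\Lambda(\beta)<\infty$. Since $\eta\to0$, we have $\Lambda(\beta)=0$ for $\beta\ge1$. For $s>0$ and $t\in T_0$, define
\[
P(s,t)=\begin{cases}0&\text{if }\Lambda(\beta(t))=0,\\ \Lambda(\beta(t))\,w(t)\,s^{\beta(t)}&\text{otherwise,}\end{cases}
\qquad \Psi(s,t)=sG(t)-s^2/2-P(s,t).
\]
Set $P(0,t)=\Psi(0,t)=0$ for every $t\in T$.

\begin{lemma}\label{lem:limit}
In this setting, let $t_n$ maximize $M_{n,k}$ and let $s_n=\sqrt n\sigma(t_n)$. Then $s_n$ is bounded. Along any subsequence where $(s_n,t_n)\to(s,t)$, the pair $(s,t)$ maximizes $\Psi$, and $M_{n,k}(t_n)\to M:=\Psi(s,t)$. Put $p=P(s,t)$ and $L=M+p$. If $p=0$, then $s^2/2=M$. If $p>0$, then $\beta=\beta(t)<1$ and
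\begin{equation}\label{eq:convex}
s^2/2=(1-\beta)L+\beta M .
\end{equation}
In all cases $M\le s^2/2\le L$.
\end{lemma}

\begin{proof}
Boundedness follows from \eqref{eq:lower} and \eqref{eq:basic}. For bounded $s$, the error in \eqref{eq:form} tends to zero, and $\lambda D\ge-o(1)$ by \eqref{eq:lower}. Suppose that $s>0$. Then $t\in T_0$. If moreover $\Lambda(\beta(t))>0$, then (F1) gives
\[
\lambda D(t_n)=\lambda n^{-\beta/2}s_n^\beta\,(D/\sigma^\beta)(t_n)\to P(s,t).
\]
In all cases, therefore, $\limsup M_{n,k}(t_n)\le\Psi(s,t)$.

Conversely, fix $s'>0$ and $t'\in T_0$. Choose $t_n'\to t'$ on the path from $t'$, with $\sqrt n\sigma(t'_n)=s'$. By (F1) and (F3), $\limsup\lambda D(t_n')\le P(s',t')$, except possibly when $\Lambda(\beta(t'))=0$ and $w(t')=\infty$. Outside this case we get $\liminf M_{n,k}(t_n)\ge\Psi(s',t')$. The inequality extends to the exceptional case by (F2) and the continuity of $G$. Evaluating at $t_\star$ covers $s'=0$. So $(s,t)$ maximizes $\Psi$, and the maximal values converge.

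If $s=0$, then $p=M=0$. If $s>0$ and $p=0$, then $P(\cdot,t)\equiv0$, so $s=G(t)$ and $M=s^2/2$. If $p>0$, then $p$ is finite because $M\ge0$, and $\beta<1$ because $\Lambda(\beta)>0$. Stationarity in $s$ gives $sG(t)=s^2+\beta p$. Hence $L=s^2/2+\beta(L-M)$, which is \eqref{eq:convex}.
\end{proof}

\subsection*{Proof of part (i)}

Apply Lemma~\ref{lem:limit} to $k$ and to $k'$, marking the second set of quantities with primes. Since $2nK=s_n^2$ at the estimator, we must show that $s\le s'$. We have $P'\le P$, and so $M'\ge M$.

If $p=0$, then $s^2/2=M\le M'\le s'^2/2$.

Assume that $p>0$, so that $0<\Lambda(\beta)<\infty$ for $\beta=\beta(t)$. Along a subsequence, $k/k'\to\tau\in[0,1)$. If $\tau=0$, then $P'(s,t)=0$. This gives $M'\ge L$, and so $s^2/2\le L\le M'\le s'^2/2$.

If $\tau>0$, then $P'=\tau P$. Put $\bar p=P(s',t')$, which is finite. The optimality of each pair gives
\[
L-p\ge L'-\bar p,\qquad L'-\tau\bar p\ge L-\tau p .
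\]
Adding these inequalities yields $\bar p\ge p>0$, and the second one then yields $L'\ge L$. Only one exponent has a positive and finite $\Lambda$, so $\beta(t')=\beta$. Now \eqref{eq:convex}, with $L'\ge L$, $M'\ge M$ and $0\le\beta<1$, gives $s\le s'$.

\subsection*{Proof of part (ii)}

Here $\gamma=1/2$. By part (i) and a subsequence argument, only the case $k=O(\sqrt n)$ remains, and then $k/k'\to0$. The error in \eqref{eq:form} is no longer small, so we use the exact identity
\[
M_{n,k}=sG_n-s^2/2-\Pi_{n,k},\qquad\Pi_{n,k}\ge0 .
\]
Since $V_\star=0$, we have $M_{n,k}(t_\star)=0$. A maximizer $t_n$ therefore satisfies $s_n\le2\|G_n\|_\infty$ and $\Pi_{n,k}(t_n)\le\|G_n\|_\infty^2/2$. Let $(s_n,t_n)\to(s,t)$. We may assume that $s>0$, so that $t\in T_0$.

Choose $j$ with $t_j=0$ and $\kappa_j>0$. For $v\in(0,1)$, let $t_n^v$ be the point $t_n$ with its $j$th coordinate multiplied by $v$. Then $t_n^v\to t$ and $\sqrt n\sigma(t_n^v)\to v^{\kappa_j}s$. The monomial $t^{2\nu}$ does not increase in this operation, and $e_k(t)$ is uniformly continuous and bounded away from zero. Proposition~\ref{prop:form}(iv) therefore gives
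\[
\Pi_{n,k}(t_n^v)\le(1+o(1))\,\Pi_{n,k}(t_n)=\Pi_{n,k}(t_n)+o(1).
\]
By the optimality of $t_n$, we obtain $sG(t)-s^2/2\ge yG(t)-y^2/2$ for every $y\in(0,s)$. Hence $G(t)\ge s$.

Proposition~\ref{prop:form}(iv) also gives $\Pi_{n,k'}(t_n)\le C(k/k')\Pi_{n,k}(t_n)\to0$. Lemma~\ref{lem:limit} applies to $k'$, so
\[
s'^2/2\ge M'\ge\lim M_{n,k'}(t_n)=sG(t)-s^2/2\ge s^2/2 .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:law}}

First let $a>\gamma$ lie outside the finite set of rationals $\mathcal A=\{1\}\cup\{1-\beta/2:\beta\in\mathcal B\}$. The set $T(a)=\{t\in T_0:\beta(t)>2(1-a)\}$ is compact. Since $\lambda n^{-\beta/2}=n^{1-a-\beta/2+o(1)}$, the penalty $P$ is zero on $T(a)$ and infinite on $T_0\setminus T(a)$. By Lemma~\ref{lem:limit} and the reduction that precedes it,
\begin{equation}\label{eq:max}
2nK(\tth_n^{k_n})=\max_{T(a)}(G_n)_+^2+o_P(1).
\end{equation}
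For the MLE we have $\lambda=0$, and the same holds with $T_0$ in place of $T(a)$. Convergence in law follows from Proposition~\ref{prop:form}(ii), and $u_t$ is centered for $t\in T_0$.

We claim that $S(a)=\{u_t:t\in T(a)\}$. Lift a sequence satisfying \eqref{eq:S} to $T$, and extract a limit $t\in T_0$. The limiting score is $u_t$. If $\beta(t)<2(1-a)$, then $\beta(t)<1$, and (F1) gives $V-V_\star\ge\sigma^{\beta(t)}/C$ along the sequence. This contradicts \eqref{eq:S}, so $t\in T(a)$.

Conversely, let $t\in T(a)$. If $\beta(t)=\infty$ or $w(t)<\infty$, then on the path from $t$ we have $V-V_\star\le C\sigma^{\min(\beta(t),1)}=o(K^{1-a})$. So $u_t\in S(a)$. The remaining points follow from (F2), because $S(a)$ is closed.

Thus $S(a)$ is constant between consecutive points of $\mathcal A$. Let $a_1,\dots,a_J$ be those points of $\mathcal A\cap(\gamma,1]$ where its values on the two sides differ. By monotonicity, $S$ is constant across the other points of $\mathcal A$. The expansion extends to any such point $a$: apply Theorem~\ref{thm:main}(i) to compare $k_n$ with $\lfloor n^{a-\epsilon}\rfloor$ and with $\lfloor n^{a+\epsilon}\rfloor$, for a small $\epsilon$.

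In the well-specified case, the scores have norm one by \eqref{eq:equiv}. Take $u_0\in S_{j+1}\setminus S_j$. By compactness, $\sup_{u\in S_j}\E_\star[uu_0]<1$. The process $\GG(u)-\E_\star[uu_0]\GG(u_0)$ is bounded and independent of $\GG(u_0)$. When $\GG(u_0)$ is large enough relative to its supremum, we have $W_j<\GG(u_0)^2\le W_{j+1}$. This event has positive probability. \qed

\section{Proof of Theorem~\ref{thm:msle}}

By \ref{A4}(ii), $|\lambda D|\le C\eta s$. So, uniformly on $T$,
\begin{equation}\label{eq:flat}
M_{n,k}=sG_n-s^2/2+o_P(1)(1+s).
\end{equation}
The proof of Lemma~\ref{lem:limit} with $\lambda=0$ applies to any objective of this form. It gives $s^2=\max_{T_0}(G_n)_+^2+o_P(1)$ at the maximizer, which proves (i).

Up to a term that does not depend on $\theta$, the MSLE objective is
\[
\check M=M_{n,k}+\sqrt{n/k}\,\big(Z_n(\theta)-Z_n(\ts)\big),\qquad
Z_n(\theta)=\sqrt{k/n}\sum_{i=1}^n\big(\log\bar r_i-\E[\log\bar r_i\,|\,x_i]\big).
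\]
We first control $Z_n$. Put $p=d+2$. For $|\alpha|\le p$, Cauchy's estimates give $|\partial^\alpha r|\le CH^2\Hb^{2p+1}$. Also $1/r\le H^2\Hb$. By \ref{A4}(iv), these bounds belong to $L^{4p}$ under $\PP_\star(\dd x)q(z|x)\dd z$.

A derivative of $\log\bar r$ of order between $1$ and $p$ is a linear combination of terms $\bar r^{-j}\prod_{i\le j}\partial^{\alpha_i}\bar r$, with $1\le j\le p$ and $|\alpha_i|\ge1$. Each $\partial^{\alpha_i}\bar r$ is a conditionally centered average, so it is $O(k^{-1/2})$ in $L^{4p}$ by the Marcinkiewicz--Zygmund inequality. By convexity, $1/\bar r$ is bounded in $L^{4p}$. H\"older's inequality then gives $\sup_\theta\E|\partial^\alpha Z_n(\theta)|^2\le C$ for $1\le|\alpha|\le p$. By the Sobolev embedding,
\begin{equation}\label{eq:Z}
\sup_\Theta\big(|\nabla Z_n|+\|\nabla^2Z_n\|\big)=O_P(1).
\end{equation}
The same bounds show that $\nabla Z_n(\ts)=n^{-1/2}\sum_i\sqrt k\,\nabla\bar r_i+O_P(k^{-1/2})$. By Lyapunov's theorem and \ref{A4}(iii), this vector has a nondegenerate centered Gaussian limit.

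By \eqref{eq:Z} and \ref{A4}(i), uniformly on $T$,
\[
|\check M-M_{n,k}|\le O_P(1)\,\big(n^{1-1/m}/k\big)^{1/2}s^{1/m}.
\]
In case (ii), $\check M$ therefore has the form \eqref{eq:flat}, and we are done. In case (iii), comparing the maximizer with $\ts$ gives $s^2=O_P(\omega_n)$.

For the lower bound, let $\varepsilon=(nk)^{-1/(4m-2)}$, so that $\omega_n=n\varepsilon^{2m}=\varepsilon\sqrt{n/k}$. Fix $\delta\in(0,1)$. By \ref{A4}(i), there are deterministic unit vectors $v_n$ such that $\theta_n=\ts+\delta\varepsilon v_n$ satisfies $nK(\theta_n)\le C\delta^2\omega_n$. By \eqref{eq:flat} and \eqref{eq:Z},
\[
\check M(\theta_n)/\omega_n\ge\delta\,v_n^\top\nabla Z_n(\ts)-C\delta^2-o_P(1).
\]
For $\delta$ small and $n$ large, the right-hand side exceeds $\delta^2$ with probability at least $2/5$. On the other hand,
\[
\check M(\theta_n)\le\check M(\check\theta_n^k)\le O_P(1)+O_P(1)\,\omega_n|\check\theta_n^k-\ts|/\varepsilon .
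\]
So for some $c'>0$ and all large $n$, we have $|\check\theta_n^k-\ts|\ge c'\varepsilon$ with probability at least $1/3$. Assumption \ref{A4}(i) concludes. \qed

\section{Technical results}

The first lemma is a version of the division argument of \citet{watanabe}.

\begin{lemma}\label{lem:div}
Let $F(t)$ be a random function, holomorphic on the polydisc of radius $3$ and bounded there by a square integrable variable $B$. If $\E|F(t)|^2\le Ct^{2\kappa}$ on the unit cube, then almost surely $F(t)=t^\kappa a_t$ for all $t$, with $|a_t|+|\nabla a_t|\le CB$ on the cube. If $\E|F(t)|^2\equiv0$ on the cube, then almost surely $F\equiv0$.
\end{lemma}

\begin{proof}
The Taylor coefficients satisfy $|F_\alpha|\le3^{-|\alpha|}B$. For any $X\in L^2$, the function $\E[XF(t)]$ is holomorphic and is $O(t^\kappa)$ on the cube. Its derivatives in $t_j$ of order less than $\kappa_j$ thus vanish on the face $t_j=0$. Hence $\E[XF_\alpha]=0$ unless $\alpha\ge\kappa$ coordinatewise. As $X$ is arbitrary, these coefficients vanish almost surely. Take $a_t=\sum_{\alpha\ge\kappa}F_\alpha t^{\alpha-\kappa}$. In the last case, the same argument shows that all coefficients vanish.
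\end{proof}

The second lemma is the usual expansion of the gap \citep{maddison,nowozin}, with an explicit remainder.

\begin{lemma}\label{lem:gap}
Let $r_1,\dots,r_k$ be i.i.d.\ and positive with mean one. For an absolute constant $C$,
\[
\big|\E\log\bar r+\mathrm{Var}(r_1)/(2k)\big|\le Ck^{-2}\,\E r_1^4\,(1+\E\log^-r_1).
\]
\end{lemma}

\begin{proof}
Write $\log y=(y-1)-(y-1)^2/2+(y-1)^3/3-R(y)$, where $R(y)=\int_1^y(v-1)^3v^{-1}\dd v$. Then
\[
0\le R(y)\le(y-1)^4+\mathbf 1_{\{y<1/2\}}\log^-y .
\]
Both $|\E(\bar r-1)^3|$ and $\E(\bar r-1)^4$ are at most $Ck^{-2}\E r_1^4$. By convexity of $\log^-$, symmetry and independence,
\[
\E[\mathbf 1_{\{\bar r<1/2\}}\log^-\bar r]\le\E[\log^-r_1]\;\PP(r_2+\dots+r_k<k/2).
\]
For $k\ge3$, the last event forces the mean of $r_2,\dots,r_k$ to be below $3/4$. By Markov's inequality for the fourth moment, its probability is at most $Ck^{-2}\E r_1^4$. For $k\le2$ this bound is trivial.
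\end{proof}

\section{Derivations for the examples}\label{app:ex}

In both examples, $x$ and $z$ have Gaussian or bounded coordinates under $p_\ts$, with bounded variances. The ratios in \ref{A2} are exponentials of quadratic polynomials with small coefficients, possibly averaged over $y$ or multiplied by the factors $1+\alpha_j\sin z_j$. We can thus take $H=C\exp\{\epsilon(|x|^2+|z|^2)\}$, where $\epsilon$ is as small as we wish under the smallness conditions of the propositions. This gives \ref{A1}--\ref{A3} and \ref{A4}(iv). By \eqref{eq:equiv}, the limiting scores are the limits of $(h_\theta-1)/\|h_\theta-1\|_2$.

\begin{proof}[Proof of Proposition~\ref{prop:ica}]
If $K(\theta)=0$, then $Wz\sim\mathcal N(0,W_\star^2)$. So $W$ is invertible and $z$ is Gaussian, which gives $\alpha=0$ and $W=W_\star O$ with $O$ orthogonal. Put $\Sigma=I_d+WW^\top$. For $\alpha=0$, the posterior is $\mathcal N(W^\top\Sigma^{-1}x,(I_d+W^\top W)^{-1})$. It belongs to the variational family exactly when $W^\top W$ is diagonal, that is, when $O$ is a signed permutation. So $V_\star=0$ and $\gamma=1/2$, and the consistency follows from Theorem~\ref{thm:rate}(iii).

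Let $Z$ follow the Gaussian posterior above. Then
\[
h_\theta(x)=\frac{\mathcal N(x;0,\Sigma)}{\mathcal N(x;0,\Sigma_\star)}\;\E\prod_{j=1}^d(1+\alpha_j\sin Z_j).
\]
As $\theta\to\ts$, the function $h_\theta-1$ is linear in $(\Sigma-\Sigma_\star,\alpha)$, up to an error $o(\|\Sigma-\Sigma_\star\|+|\alpha|)$ in $L^2$. The range $E$ of this linear map is spanned by the centered quadratic forms and by the functions $\sin(c_jx_j)$, where $c_j=(W_\star\Sigma_\star^{-1})_{jj}\ne0$. The map is injective, and $\dim E=d(d+3)/2$.

For $1/2<a<1$, a sequence satisfying \eqref{eq:S} approaches $\Xi_\star$. Signed permutations of the latent coordinates leave $p_\theta$ unchanged, so we may assume that $\theta_j\to\ts$. Hence $S(a)$ lies in the unit sphere of $E$. Conversely, move $(\Sigma,\alpha)$ along a line, take $W=(\Sigma-I_d)^{1/2}$, and keep the optimal encoder fixed. Since $U$ is Lipschitz, $V=O(\sqrt K)$ along this curve. So $S(a)$ is the whole sphere, and Theorem~\ref{thm:law} gives the chi-square limit.

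Finally, perturbing $\alpha_1$ at $(W_\star O,0)$ produces the score direction $\sin((O^\top W_\star\Sigma_\star^{-1}x)_1)$. If the first column of $O$ has two nonzero entries, this odd function is not additive in the coordinates of $x$, so it is not in $E$. Thus $S_0\ne S_J$, and the last claim follows from Theorem~\ref{thm:law}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:het}]
Let $c_m\ne0$ be the cumulant of $y$ of order $m$. The characteristic function of $b\zeta+\tau y$ is
\begin{equation}\label{eq:cf}
e^{-v\omega^2/2}\big(1+c_m(i\tau\omega)^m/m!+O(\tau^{m+1})\big).
\end{equation}
The map $\theta\mapsto h_\theta$ is analytic in $L^2$, and \eqref{eq:cf} identifies its Taylor coefficients. We obtain
\[
h_\theta-1=(v-v_\star)\psi_2+\tau^m\psi_m+o(|v-v_\star|+|\tau|^m),
\]
where $\psi_j$ is a nonzero multiple of the Hermite polynomial of degree $j$ in $x/\sqrt{1+v_\star}$. These two functions are orthogonal. So $K\asymp(v-v_\star)^2+\tau^{2m}$, which gives \ref{A4}(i). The limiting scores form a circle for odd $m$ and a half circle for even $m$. This gives the limit for the MLE.

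With the prior as proposal, $U+1=\int\E_z[p_\theta(x|z)^2]/p_\ts(x)\,\dd x$. Since $U$ is Lipschitz, Proposition~\ref{prop:form}(i) gives $V(v,\tau)=U(v_\star,\tau)+O(\sqrt K)$.

(a) Here $U(v_\star,\tau)$ is the mean over $y$ of the $\chi^2$ divergence of $\mathcal N(\tau y,1+v_\star-\tau^2)$ from $\mathcal N(0,1+v_\star)$. It equals $\tau^2/(1+v_\star)+O(|\tau|^3)$. So $V_\star=0$ and $\gamma=1/2$. For $1/2<a<1-1/m$, condition \eqref{eq:S} forces $\tau^2=O(K^{1-a})$, and hence $|\tau|^m=o(\sqrt K)$. The condition holds when $\tau=0$. Therefore $S(a)=\{\pm\psi_2/\|\psi_2\|_2\}$ on this whole interval, and Theorem~\ref{thm:law} applies.

(b) Up to order two in $\tau$, the Taylor coefficients of $p_\theta(x|\zeta)$ involve only the first two moments of $y$. The same is then true of $U$, so we may compute as if $y$ were Gaussian. In that case $x|\zeta\sim\mathcal N(b\zeta,1+\tau^2)$, and a Gaussian integral gives $U(v_\star,\tau)=b^2/(1+\tau^2)$. Hence
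\[
V=v_\star-(1+v_\star)\tau^2+O(|\tau|^3+\sqrt K).
\]
Now $\tau^2\le CK^{1/m}$, and the two sides have the same order along $v=v_\star$. So $\gamma=1-1/m$, and Theorem~\ref{thm:rate}(ii) applies.

(c) Here $\E_z[p_\theta(x|z)^2]$ is a constant times the density of $b\zeta+\tau y+e/\sqrt2$. By \eqref{eq:cf}, its derivatives in $\tau$ of orders $1,\dots,m-1$ vanish at $\tau=0$. So $U(v_\star,\tau)-V_\star=O(|\tau|^m)$, which gives \ref{A4}(ii). At $\ts$ we have
\[
\partial_\tau r=y(x-b\zeta)\,r,\qquad\partial_vr=\Big(\frac{\zeta(x-b\zeta)}{2b}-\partial_v\log p_\ts(x)\Big)r .
\]
Both variables are centered and nonzero. They are uncorrelated, because $y$ is centered and independent of $(x,\zeta)$, and $r$ does not depend on $y$ at $\ts$. This gives \ref{A4}(iii), and Theorem~\ref{thm:msle} applies.
\end{proof}

\end{document}
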